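\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Proj}{\boldsymbol{\Pi}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\al}{{\boldsymbol{\alpha}}}
\newcommand{\be}{{\boldsymbol{\beta}}}
\newcommand{\om}{{\boldsymbol{\omega}}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
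\newcommand{\Df}{\mathcal{D}_N}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
{\Large\bf Training-point consistency of kernel ridge regression with varying Gaussian-mixture kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}\quad
Mu, Xiong, and Shen proved that kernel ridge regression with the product exponential kernel of scale $\theta_N$, on a $d$-dimensional grid of $N$ points, is consistent at the training points exactly when $N/\theta_N^d\to\infty$. They asked what happens for other kernels, other designs, and data-driven penalties. We give an explicit necessary and sufficient condition for every sequence of anisotropic Gaussian scale mixtures and every nonzero continuous signal, on grids and on random designs. We also identify all consistent penalty sequences. A variant of Mallows' criterion is consistent whenever the condition holds, and no data-driven penalty is consistent when it fails. For radial kernels the condition extends to quasi-uniform designs. It reduces to $N/\theta_N^d\to\infty$ for Mat\'ern kernels, but in general that criterion is neither necessary nor sufficient. Even the product exponential kernel has a second phase transition on random designs: a signal with interactions of order $k\ge2$ also requires $N\theta_N^{(k-1)/2}\to\infty$.

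\vspace{2mm}\noindent{\bf KEY WORDS:} Degrees of freedom; Flat limit; Local sample size; Random design; Scale mixture.

\section{Introduction}\label{sec:intro}

Suppose that we observe
\begin{equation}\label{model}
y_i=f(\x_i)+\varepsilon_i,\qquad i=1,\ldots,N,
\end{equation}
at sites $\x_1,\ldots,\x_N$ in $D=[0,1]^d$, with an unknown continuous signal $f$ and centered errors $\varepsilon_i$. Kernel ridge regression, or equivalently the posterior mean in Gaussian process regression, estimates $f$ from a correlation kernel and a penalty \cite{wahba}. The kernel has an inverse range $\theta$, and often further parameters for smoothness and anisotropy, all of which may change with $N$. This paper asks for which sequences of kernels some penalty recovers $f$.

Much of the work on changing scales constructs good ones. Ying and Zhou (2007) and Eberts and Steinwart (2011) obtained learning rates for Gaussian kernels of varying width \cite{ying,eberts}. Van der Vaart and van Zanten (2007) treated rescaled Gaussian process priors \cite{vaart}. Xiang, Dai, Genton, and Wang (2026) showed that the support of a Wendland kernel can shrink without loss of the optimal rate \cite{xiang}. Sanz-Alonso (2026) proved matching upper and lower risk bounds for periodic Mat\'ern kernels with $\theta\ge1$ \cite{sanz}. The flat limit $\theta\to0$ at a fixed sample size was analyzed in \cite{driscoll,barthelme}.

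Our starting point is the main theorem of Mu, Xiong, and Shen (2026), which allows any scale sequence \cite[Theorem 3]{mu}. For the kernel $\exp(-\theta_N\norm{\x-\z}_1)$ on a uniform grid, and a nonzero $f$ in the mixed first-order Sobolev space, it says that some penalty sequence drives the training-point risk to zero if and only if
\begin{equation}\label{old}
N/\theta_N^d\longrightarrow\infty .
\end{equation}
Among the problems they left open are general Mat\'ern kernels, nonuniform designs, prediction at new sites, and data-driven penalties.

Three difficulties arise outside their setting. First, the correlation matrix is no longer a Kronecker power of a matrix with a tridiagonal inverse. Second, as the kernel flattens, its eigenvalues split into groups of very different sizes, and the groups that must be retained depend on the signal. Third, random designs have gaps and clusters. The usual matrix concentration argument loses a logarithmic factor on them, which an exact criterion cannot afford.

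We attach to any Gaussian scale mixture a family of explicit weights $\lambda_\al$, one for each monomial $\x^\al$. These weights determine both the cost of approximating the monomials and the degrees of freedom of the estimator, with constants that do not depend on the kernel. This gives an exact criterion for each continuous signal and each sequence of such kernels. It contains the criterion of \cite{mu} as a special case. It also shows that \eqref{old} is too strong for heavy-tailed kernels, and too weak for very rough kernels and for the product exponential kernel on random designs.

Section \ref{sec:fixed} bounds the degrees of freedom at a fixed sample size. Section \ref{sec:main} contains the consistency theorems, and Section \ref{sec:examples} evaluates them for specific kernels. Section \ref{sec:discussion} lists what remains open. All proofs are collected in the Appendix.

\section{Fixed-sample degrees of freedom with Gaussian-mixture kernels}\label{sec:fixed}

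Let $K$ be a correlation kernel on $\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\Hs$. For $\rho>0$, the estimator $\hat f_\rho$ minimizes $\sum_i(y_i-g(\x_i))^2+\rho\norm g_\Hs^2$ over $g\in\Hs$. Write $\y,\f,\eps$ for the vectors of responses, signal values, and errors in \eqref{model}. Put $\R=(K(\x_i,\x_j))_{i,j}$, $\Sm=\Sm_\rho=\R(\R+\rho\I)^{-1}$, and $\norm{\z}_N^2=\z'\z/N$. The training-point loss and risk are
\[
L_N(\rho)=\norm{\Sm_\rho\y-\f}_N^2,\qquad \Risk_N(\rho)=\E L_N(\rho),
\]
where the expectation includes the design if it is random. The dimension $d$ is fixed.

\begin{assumption}\label{a:noise}
Given the design, $\eps$ has mean zero and covariance $\sigma^2\I$, with a fixed $\sigma^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a:design}
The design is of one of two types.
\begin{enumerate}[leftmargin=2.6em]
\item[\rm(G)] $N=n^d$, and the sites form the grid $\{1/n,2/n,\ldots,1\}^d$.
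\item[\rm(R)] The sites are independent with a common density $p$ on $D$, where $0<p_0\le p\le p_1<\infty$. In this case we set $n=\infty$ and $1/n=0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:kernel}
For a probability measure $\nu=\nu_N$ on $(0,\infty)^d$,
\[
K(\x,\z)=\int\exp\Big\{-\frac12\sum_{r=1}^ds_r^2(x_r-z_r)^2\Big\}\,\nu(d\s).
\]
\end{assumption}

Nothing is assumed about how $\nu_N$ depends on $N$. By Schoenberg's theorem \cite{schoenberg}, the class contains every continuous radial correlation function that is positive definite in all dimensions and vanishes at infinity. These are the kernels for which $\nu$ is carried by the diagonal $s_1=\cdots=s_d$, and we call them \emph{radial}. They include the Gaussian, Mat\'ern, powered exponential, and rational quadratic kernels. The class is closed under tensor products, mixtures, and separate rescaling of the coordinates.

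For integers $j\ge0$ and $s>0$, define
\[
T_j(s)=\Big(1+\frac j{s^2}\Big)^{-j},\qquad w_j(s)=\Big(\frac1{1+s}+\frac1n\Big)T_j(s).
\]
For a multi-index $\be\in\mathbb N_0^d$, let $w_\be(\s)=\prod_rw_{\beta_r}(s_r)$. With $\Gamma=\{\be\in\mathbb N_0^d:\max_r\beta_r<n\}$, put
\begin{equation}\label{weights}
\lambda_\be=\lambda_{N,\be}=\int w_\be(\s)\,\nu_N(d\s),\qquad
\Df(t)=\sum_{\be\in\Gamma}\min\Big\{1,\frac{\lambda_\be}t\Big\},\quad t>0 .
\end{equation}
The sum is finite by Lemma \ref{l:weights}. Our first theorem shows that it has the order of the degrees of freedom.

\begin{theorem}\label{t:df}
Under Assumptions \ref{a:design} and \ref{a:kernel}, there are $c,C>0$, depending only on $d$ and, under {\rm(R)}, on $p_1$, such that for all $N$, $\nu$, and $\rho>0$,
\[
c\min\{N,\Df(\rho/N)\}\le\E\tr\Sm_\rho\le C\min\{N,\Df(\rho/N)\}.
\]
\end{theorem}

Avron et al.\ (2017) bounded leverage functions of the Gaussian kernel \cite{avron}. Janz, Akhavan, and Tsybakov (2026) found two-sided rates for the maximum effective dimension in several kernel classes \cite{janz}. What we need from Theorem \ref{t:df} is its uniformity over all mixing measures and all penalties. Its lower bound uses the variational description of leverage scores, which Pauwels, Bach, and Vert (2018) developed in terms of regularized Christoffel functions \cite{pauwels}.

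\section{Training-point risk consistency with varying kernels}\label{sec:main}

We use the notion of consistency in \cite{mu}.

\begin{definition}
The estimator is \emph{consistent for $f$} along $\{\nu_N\}$ if $\Risk_N(\rho_N)\to0$ for some deterministic sequence $\rho_N>0$.
\end{definition}

Let $\Delta_h^\al$ be the mixed forward difference with step $h>0$, of order $\alpha_r$ in the $r$th variable, and write $|\al|=\sum_r\alpha_r$. The signal enters only through the set
\[
\A(f)=\{\al\in\mathbb N_0^d:\ \Delta_h^\al f(\x)\ne0\text{ for some $h>0$ and $\x$ with }\x,\,\x+h\al\in D\}.
\]
For smooth $f$, this is the set of $\al$ with $\partial^\al f\not\equiv0$. Define the \emph{local sample size of order $\al$} by
\[
M_{N,\al}=\frac N{\Df(\lambda_\al)} .
\]
It counts the observations per degree of freedom at the penalty where the estimator begins to fit $\x^\al$. Our main result is as follows.

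\begin{theorem}\label{t:main}
Let Assumptions \ref{a:noise}--\ref{a:kernel} hold, with any deterministic sequence $\{\nu_N\}$, and let $f\in C(D)$ be nonzero. The estimator is consistent for $f$ if and only if
\begin{equation}\label{criterion}
M_{N,\al}\longrightarrow\infty\qquad\text{for every }\al\in\A(f).
\end{equation}
Moreover, the consistent penalties are described as follows.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item A deterministic sequence $\rho_N>0$ satisfies $\Risk_N(\rho_N)\to0$ if and only if
\begin{equation}\label{window}
\frac{\Df(\rho_N/N)}N\to0\qquad\text{and}\qquad\frac{\rho_N}{N\lambda_{N,\al}}\to0\quad\text{for every }\al\in\A(f).
\end{equation}
\item Let $\A^*=\{\al:M_{N,\al}\to\infty\}$ be nonempty, and put $\xi_N=\sum_{\al\in\A^*}2^{-|\al|}\min\{1,1/M_{N,\al}\}$. For large $N$, the equation $\Df(\rho_N/N)=N\xi_N^{1/2}$ has a solution $\rho_N$. This one sequence gives $\Risk_N(\rho_N)\to0$ for every $f$ that satisfies \eqref{criterion}.
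\end{enumerate}
\end{theorem}

The same criterion governs penalties chosen from the data. Set $\Sm_0=\I$ and $\Sm_\infty=\mathbf 0$, and let $\hat\rho_N$ be the smallest minimizer over $[0,\infty]$ of
\begin{equation}\label{mallows}
\mathcal C_N(\rho)=\norm{\y-\Sm_\rho\y}_N^2+2\norm\y_N^2\,\frac{\tr\Sm_\rho}N .
\end{equation}
This is Mallows' criterion \cite{mallows} with $\sigma^2$ replaced by $\norm\y_N^2$, so it involves no unknown quantity.

\begin{theorem}\label{t:data}
In the setting of Theorem \ref{t:main}, let the errors be independent of each other and of the design, with one fixed distribution.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If \eqref{criterion} holds, then $\E L_N(\hat\rho_N)\to0$.
\item If \eqref{criterion} fails, then no random sequence $\tilde\rho_N\in[0,\infty]$ has $L_N(\tilde\rho_N)\to0$ in probability, even if it depends on both the data and $f$.
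\item Under {\rm(R)}, \eqref{window} implies $\E\int_D\min\{1,|\hat f_{\rho_N}-f|\}\,d\x\to0$. Hence $\hat f_{\rho_N}$, clipped at any fixed level at least $\norm f_\infty$, has vanishing $L_2(D)$ risk.
\end{enumerate}
\end{theorem}

The comparison of Mallows' criterion with the loss in part (i) is classical in spirit; see Li (1986) and Kneip (1994) \cite{li,kneip}. We give a short proof that needs only two moments.

In two important cases the infinite sum in \eqref{weights} can be avoided. For a radial kernel, identify $\nu_N$ with a measure on $(0,\infty)$ and put
\[
a_k=\int\frac{\min\{1,s\}^{2k}}{(1+s)^d}\,\nu_N(ds),\qquad b_k=\int\min\{1,s\}^{2k}\,\nu_N(ds).
\]
Let $\deg f$ be the total degree of $f$ if it is a polynomial, and $\infty$ otherwise. Deterministic designs are \emph{quasi-uniform} if, for fixed $c_0,C_0>0$, the sites are at least $c_0N^{-1/d}$ apart and each point of $D$ is within $C_0N^{-1/d}$ of a site.

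\begin{theorem}\label{t:simple}
Let Assumptions \ref{a:noise} and \ref{a:kernel} hold, and let $f\in C(D)$ be nonzero.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Under {\rm(G)}, $M_{N,\al}\to\infty$ if and only if
\begin{equation}\label{gridform}
\frac{\int\prod_r\big(1+\frac n{1+s_r}\big)\min\{1,s_r\}^{2\alpha_r}\,\nu_N(d\s)}{\int\prod_r\min\{1,s_r\}^{2\alpha_r}\,\nu_N(d\s)}\longrightarrow\infty .
\end{equation}
\item For radial kernels, the condition
\begin{equation}\label{radial}
Na_k/b_k\longrightarrow\infty\qquad\text{for every integer $k$ with }0\le k\le\deg f
\end{equation}
implies consistency for $f$ on every sequence of designs in $D$. It is also necessary under {\rm(R)} and on every quasi-uniform sequence of designs.
\end{enumerate}
\end{theorem}

Both conditions have a direct meaning. A Gaussian component of scale $s$ correlates about $N/(1+s)^d$ sites, and $Na_k/b_k$ averages this number over the components. The weight $\min\{1,s\}^{2k}$ discounts those that are too flat to represent a polynomial of degree $k$.

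After \cite{mu}, the closest result is that of Sanz-Alonso (2026) \cite[Theorem 3.4]{sanz}. It gives the order of the worst-case $L_2$ risk over a Sobolev ball, at the best deterministic penalty, for periodic Mat\'ern kernels with $\theta\ge1$ on quasi-uniform designs. It yields the threshold \eqref{old} in that setting. Our theorems give no risk rates. They do settle consistency for each individual signal on a domain with boundary, and they include random designs, arbitrarily fast flat limits, and kernels for which the threshold is not \eqref{old}.

\section{Examples}\label{sec:examples}

We now evaluate the criterion in closed form. The \emph{interaction order} $k_f$ of $f$ is the largest number of nonzero entries of an element of $\A(f)$. Thus $k_f\le1$ for an additive function, and $k_f=k$ for $x_1\cdots x_k$.

\begin{theorem}\label{t:examples}
Let Assumption \ref{a:noise} hold, let $f\in C(D)$ be nonzero, and let the scales be arbitrary positive deterministic sequences. In (iii)--(v), let $K(\x,\z)=\Phi(\theta_N\norm{\x-\z}_2)$, and let the design satisfy {\rm(R)} or be quasi-uniform. In each case, the stated condition is necessary and sufficient for consistency for $f$.
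\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $K=\exp(-\sum_r\theta_{N,r}|x_r-z_r|)$ under {\rm(G)}: \ $n/\min_r\theta_{N,r}\to\infty$.
\item $K=\exp(-\theta_N\norm{\x-\z}_1)$ under {\rm(R)}:
\[
N/\theta_N^d\to\infty\qquad\text{and, if $k_f\ge2$,}\qquad N\theta_N^{(k_f-1)/2}\to\infty .
\]
\item $\Phi$ Gaussian, or Mat\'ern of any fixed smoothness: \ $N/\theta_N^d\to\infty$.
\item $\Phi(u)=(1+u^2)^{-\gamma/2}$ with $\gamma>0$: \ $N/\theta_N^{\min\{\gamma,d\}}\to\infty$ if $\gamma\ne d$, and $N\log(2+\theta_N)/\theta_N^d\to\infty$ if $\gamma=d$.
\item $\Phi(u)=\int_1^\infty e^{-s^2u^2/2}s^{-1}(1+\log s)^{-2}\,ds$: \ $N/\theta_N^d\to\infty$ and, if $f$ is not constant, $N/\log(2+1/\theta_N)\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) with equal scales is the criterion of \cite{mu}, now for all continuous signals. Part (iii) confirms it for Mat\'ern kernels. By the remark after Lemma \ref{l:general}, part (iii) also covers any kernel whose spectral density lies between two positive multiples of a Mat\'ern spectral density.

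Part (ii) shows that the criterion of \cite{mu} does not carry over to random designs, even for the same kernel. Take $d=2$, $f=x_1x_2$, and $\theta_N=N^{-2}$. The estimator is consistent on the grid, but on uniformly distributed sites it is inconsistent for every penalty. The reason is that the flat kernel is nearly additive, and fitting the interaction takes a very small penalty. Additive functions have fewer than $2\sqrt N$ degrees of freedom on the grid, whereas on random sites they can fit the noise.

Part (iv) with $\gamma\le d$ shows that \eqref{old} is not necessary in general: the range can be far below the spacing of the sites. Part (v) shows that \eqref{old} is not sufficient in general, even on a grid.

\section{Discussion}\label{sec:discussion}

For Gaussian scale mixtures on grids and random designs, the weights \eqref{weights} determine which continuous signals can be recovered at the training points and which penalties recover them. Choosing the penalty from the data neither enlarges this set of signals nor, with \eqref{mallows}, reduces it.

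Three questions remain. First, for prediction at new sites we prove sufficiency only, under (R) and after clipping. We have not proved a converse. Second, the kernel sequence is deterministic, so scales estimated from the same responses are not covered, and we do not treat cross-validation. Third, Theorem \ref{t:df} should help in finding optimal risk rates for this class, but that also needs quantitative bias bounds.

\section*{Appendix: Proofs}

Throughout, $t=\rho/N$. Constants $c,C$ and those implicit in $\asymp$ never depend on $N$, $n$, $\rho$, the scales, or $\nu$. Let $P_1$ be the uniform distribution on $\{1/n,\ldots,1\}$ under (G) and on $[0,1]$ under (R), and let $P=P_1^{\otimes d}$. Let $\mu$ give mass $1/n$ to each $l/n$ with integer $|l|<n$ under (G), and be Lebesgue measure on $[-1,1]$ under (R). For $\x\in\supp P$ and $\psi\ge0$,
\begin{equation}\label{shift}
\int\psi(\z-\x)\,P(d\z)\le\int\psi\,d\mu^{\otimes d}.
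\end{equation}

Write $\norm\cdot_s$ for the RKHS norm of the kernel $e^{-s^2(x-z)^2/2}$ on $\mathbb R$, and $\norm\cdot_{\s}$ for that of the product kernel. The norm of a tensor product is the product of the norms. We use two standard facts:
\begin{align}
\Big\|e^{-s^2x^2/2}\sum_kc_kx^k\Big\|_s^2&=\sum_k\frac{c_k^2\,k!}{s^{2k}},\label{gauss}\\
\Big\|\int g_{\s}\,\nu(d\s)\Big\|_\Hs^2&\le\int\norm{g_{\s}}_{\s}^2\,\nu(d\s).\label{mix}
\end{align}
For \eqref{gauss}, see \cite{steinwart}. For \eqref{mix}, recall that $\norm g_\Hs^2\le a$ exactly when $(\sum_ic_ig(\z_i))^2\le a\sum_{i,j}c_ic_jK(\z_i,\z_j)$ for all finite families \cite{aronszajn}, and apply the Cauchy--Schwarz inequality in $L_2(\nu)$.

\subsection*{Proofs in Section \ref{sec:fixed}}

Given the design, the risk is $B_N+V_N$, where $B_N=\norm{(\I-\Sm)\f}_N^2$ and $V_N=\sigma^2\tr(\Sm^2)/N$. Put $Q_N=\f'(\I-\Sm)\f/N$ and $\delta_N=\tr(\Sm)/N$. Let $\om$ be a random vector whose coordinates, given $\s\sim\nu$, are independent centered normal variables with variances $s_r^2$. The first lemma gathers standard facts.

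\begin{lemma}\label{l:general}
For any design, $\Risk_N(\rho_N)\to0$ if and only if $\E Q_N\to0$ and $\E\delta_N\to0$. Moreover,
\begin{align}
Q_N&=\min_{g\in\Hs}\Big\{\frac1N\sum_j(f-g)(\x_j)^2+t\norm g_\Hs^2\Big\},\label{Q}\\
\Sm_{ii}&=\max_{g\ne0}\frac{g(\x_i)^2}{\sum_jg(\x_j)^2+\rho\norm g_\Hs^2}.\label{lev}
\end{align}
For every orthogonal projection $\Proj$ of $\mathbb R^N$, with $\z_\om=(e^{\mathrm i\om'\x_j})_{j\le N}$,
\begin{equation}\label{trace}
\tr\Sm\le\operatorname{rank}\Proj+\rho^{-1}\E_\om\norm{(\I-\Proj)\z_\om}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathbf0\preceq\Sm\preceq\I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{compare}
B_N\le Q_N\le\norm f_\infty B_N^{1/2},\qquad\sigma^2\delta_N^2\le V_N\le\sigma^2\delta_N .
\end{equation}
This proves the first claim. Substituting the ridge fit to $\f$ gives \eqref{Q}. With $K_i=K(\cdot,\x_i)$ we have $\Sm_{ii}=\langle K_i,(\sum_jK_j\otimes K_j+\rho)^{-1}K_i\rangle_\Hs$, which is \eqref{lev}. For \eqref{trace}, use $\Sm\preceq\I$ on the range of $\Proj$, and $\Sm\preceq\R/\rho=\E_\om(\z_\om\z_\om^*)/\rho$ on its complement.
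\end{proof}

If $\R$ is replaced by a matrix between $c\R$ and $C\R$, then $Q_N$ and $\delta_N$ change by bounded factors, because $u\mapsto u/(u+\rho)$ is operator monotone. The consistent penalty sequences therefore stay the same.

The next lemma records the behavior of the weights.

\begin{lemma}\label{l:weights}
The function $T_j(s)$ is nonincreasing in $j$, and
\[
T_{2j}(s)\le T_j(s)^2,\qquad e^{-j^2/s^2}\le T_j(s)\le(1+j^2/s^2)^{-1},\qquad\sum_{j<n}w_j(s)\le3 .
\]
For fixed $k$ and $n>2k$, with constants depending only on $k$,
\begin{equation}\label{tail}
T_k(s)\asymp\min\{1,s\}^{2k}\asymp\sum_{k\le j<n}w_j(s).
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity, the bound on $T_{2j}$, and the first comparison in \eqref{tail} are immediate. The two bounds on $T_j$ follow from $1+u\le e^u$ and Bernoulli's inequality. Hence $\sum_{j<n}T_j\le\min\{n,1+\pi s/2\}$, which gives the bound $3$. For $s\le1$ and $j\ge1$ we have $w_j\le2s^{2j}j^{-j}$, and the upper bound on the sum in \eqref{tail} follows. For the lower bound, the term $j=k$ suffices if $s\le2k+1$. Otherwise at least $\min\{n,s\}/2$ indices satisfy $k\le j<\min\{n,s\}$, and each has $w_j\ge1/(2e\min\{n,s\})$.
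\end{proof}

The upper bound in Theorem \ref{t:df} uses one basis for all scales. Let $e_j$, $0\le j<n$, be the orthonormal polynomials of $P_1$, and put $\hat e_j(\omega)=\int e_j(x)e^{\mathrm i\omega x}P_1(dx)$.

\begin{lemma}\label{l:upper}
If $\omega$ is centered normal with variance $s^2$, then $\E|\hat e_j(\omega)|^2\le Cw_{\lfloor j/3\rfloor}(s)$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
We have $|\hat e_j|\le1$. Under (R), $\int_{\mathbb R}|\hat e_j|^2=2\pi$. Under (G), $|\hat e_j|^2$ has period $2\pi n$ and integral $2\pi$ over each period. In both cases
\begin{equation}\label{planch}
\int|\hat e_j(\omega)|^2e^{-\omega^2/(4s^2)}d\omega\le C\min\{s,1+s/n\}.
\end{equation}
Since $\min\{1,1/s+1/n\}\le2w_0(s)$, this proves the lemma for $j<3$.

Let $j\ge3$, $m=\lfloor j/3\rfloor$, and $u=\min\{1,(e\omega/(2j))^2\}$. The polynomial $e_j$ is orthogonal to the Taylor polynomial of degree $j-1$ of $e^{\mathrm i\omega x}$ at $x=1/2$. Thus $|\hat e_j|\le|\omega/2|^j/j!$, and so $|\hat e_j|^2\le u^j$. Next, $u(1+m/s^2)\le\exp(um/s^2)$ and $um^2\le e^2\omega^2/36\le\omega^2/4$. Hence $u^m\le T_m(s)e^{\omega^2/(4s^2)}$, and
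\[
\E|\hat e_j(\omega)|^2\le\frac{T_m(s)}{\sqrt{2\pi}\,s}\int|\hat e_j|^2u^{-m}e^{-\omega^2/(4s^2)}d\omega .
\]
The integral over $\{u=1\}$ is bounded by \eqref{planch}. On $\{u<1\}$ the integrand is at most $u^{j-m}e^{-\omega^2/(4s^2)}$, and $\int_{u<1}u^{j-m}d\omega=(4j/e)/(2j-2m+1)\le2$. This part is therefore at most $\min\{2\sqrt\pi s,2\}$, and the lemma follows.
\end{proof}

The lower bound uses peaked functions built from Chebyshev polynomials. Put $\phi_j(x)=\min\{1,1/((j+1)|x|)\}$.

\begin{lemma}\label{l:peak}
For every $j\ge0$ there is a polynomial $q_j$ such that $g_{s,j}(x)=e^{-s^2x^2/2}q_j(x)$ satisfies, for all $s>0$,
\[
g_{s,j}(0)=1,\qquad|g_{s,j}|\le\phi_j\ \text{ on }[-1,1],\qquad\norm{g_{s,j}}_s^2\le1/T_{4j}(s).
\]
The operator norm of the matrix $(\int\phi_j\phi_k\,d\mu)_{j,k<n}$ is bounded by an absolute constant.
\end{lemma}

\begin{proof}
Let $m=2j+1$ and
\[
q_j(x)=\frac{\sin(m\arcsin x)}{mx}=\sum_{l=0}^j\frac{(-1)^lx^{2l}}{(2l+1)!}\prod_{i=1}^l\big(m^2-(2i-1)^2\big).
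\]
Then $q_j(0)=1$, and $|q_j|\le\phi_j$ because $|\sin mv|\le\min\{1,m|\sin v|\}$. The coefficient of $x^k$ is at most $m^k/k!$ in absolute value. For $j\ge1$ and $k\le2j$ we have $m\le4j$ and $m^k/k!\le\binom{4j}k$. By \eqref{gauss},
\[
\norm{g_{s,j}}_s^2\le\sum_{k\le2j}\frac{m^{2k}}{k!\,s^{2k}}\le\sum_{k\le4j}\binom{4j}k\Big(\frac{4j}{s^2}\Big)^k=\frac1{T_{4j}(s)} .
\]
For $j=0$ the norm equals $1$.

Let $a=j+1\le b=k+1\le n$. Since $\phi_j\phi_k$ is even and nonincreasing on $[0,\infty)$,
\[
\int\phi_j\phi_k\,d\mu\le\frac1n+2\int_0^\infty\phi_j\phi_k\,dx\le\frac{5+2\log(b/a)}b\le Ca^{-1/4}b^{-3/4}.
\]
Schur's test with the weights $a^{-1/2}$ finishes the proof, because
$\sum_{b\ge a}a^{-1/4}b^{-5/4}+\sum_{b<a}a^{-3/4}b^{-3/4}\le Ca^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:df}]
We begin with the upper bound. The products $e_\be=\bigotimes_re_{\beta_r}$, $\be\in\Gamma$, are an orthonormal basis of $L_2(P)$. Let $\Lambda=\{\be\in\Gamma:\lambda_{\lfloor\be/3\rfloor}\ge t\}$, which is finite. Let $\Proj$ project onto the span of the vectors $(e_\be(\x_j))_{j\le N}$, $\be\in\Lambda$. In \eqref{trace}, compare $\z_\om$ with the values of the $L_2(P)$ projection of $e^{\mathrm i\om'\x}$ onto the span of these $e_\be$. Averaging over the design, and using Parseval's identity and Lemma \ref{l:upper}, gives
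\[
\E\tr\Sm\le|\Lambda|+\frac Ct\sum_{\be\in\Gamma\setminus\Lambda}\E_\om\prod_r|\hat e_{\beta_r}(\omega_r)|^2
\le C\sum_{\be\in\Gamma}\min\Big\{1,\frac{\lambda_{\lfloor\be/3\rfloor}}t\Big\}\le3^dC\,\Df(t).
\]
Also $\tr\Sm\le N$.

For the lower bound, put $c_\be=\min\{1,\lambda_{8\be}/t\}$. Since $\lambda_\be\le\lambda_{8\lfloor\be/8\rfloor}$, we have $\Df(t)\le8^d\sum_\Gamma c_\be$. Choose a finite subset of $\Gamma$ on which $Z=\sum c_\be\ge8^{-d}\Df(t)/2$. All sums over $\be$ below run over this subset. With $g_{\s,\be}=\bigotimes_rg_{s_r,\beta_r}$, define
\[
G=\frac1Z\int\sum_\be\frac{c_\be\,w_{8\be}(\s)}{\lambda_{8\be}}\,g_{\s,\be}\;\nu(d\s).
\]
Then $G(\mathbf0)=1$, and $|G(\x)|\le Z^{-1}\sum c_\be\prod_r\phi_{\beta_r}(x_r)$ on $[-1,1]^d$. The $d$th tensor power of the matrix in Lemma \ref{l:peak} has bounded norm, so
\[
\int G^2d\mu^{\otimes d}\le CZ^{-2}\sum c_\be^2\le C/Z .
\]
Lemma \ref{l:weights} gives $w_{8j}/T_{4j}\le w_{4j}\le w_j$, and hence $\sum w_{8\be}(\s)\norm{g_{\s,\be}}_{\s}^2\le3^d$. By \eqref{mix} and the Cauchy--Schwarz inequality in $\be$,
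\[
\norm G_\Hs^2\le\frac{3^d}{Z^2}\int\sum_\be\frac{c_\be^2\,w_{8\be}(\s)}{\lambda_{8\be}^2}\,\nu(d\s)=\frac{3^d}{Z^2}\sum_\be\frac{c_\be^2}{\lambda_{8\be}}\le\frac{3^d}{Zt}.
\]
Take $g=G(\cdot-\x_i)$ in \eqref{lev}; translation preserves the norm. The numerator is $1$. By \eqref{shift}, the denominator has expectation at most $1+CN/Z$. Jensen's inequality gives $\E\Sm_{ii}\ge(1+CN/Z)^{-1}$, and we sum over $i$.
\end{proof}

\subsection*{Proofs in Section \ref{sec:main}}

The next two lemmas show that the squared norm needed to approximate $\x^\al$ is of order $1/\lambda_\al$.

\begin{lemma}\label{l:approx}
For every $\al$ and $\eta>0$ there is $g\in\Hs$ with $|g(\x)-\x^\al|\le\eta$ on $\supp P$ and $\norm g_\Hs^2\le C_{\al,\eta}/\lambda_\al$.
\end{lemma}

\begin{proof}
Fix $j$ and $\eta_1>0$. We first find functions $g_s$, measurable in $s$, with
\begin{equation}\label{oned}
|g_s(x)-x^j|\le\eta_1\ \text{ on }\supp P_1,\qquad w_j(s)\norm{g_s}_s^2\le C_{j,\eta_1}.
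\end{equation}
Let $\psi$ be a compactly supported Lipschitz function equal to $x^j$ on $[0,1]$. Choose $s_0\ge1$ so that its Lipschitz constant is at most $\eta_1s_0$.

If $s\le s_0$, take $g_s(x)=x^je^{-s^2x^2/2}\sum_{l\le J}(s^2x^2/2)^l/l!$. Its error on $[0,1]$ is at most $\sum_{l>J}(s_0^2/2)^l/l!$, which is below $\eta_1$ for a fixed large $J$. By \eqref{gauss}, $\norm{g_s}_s^2=C_{j,J}s^{-2j}$, while $w_j(s)\le2s^{2j}$.

If $s_0<s<2n$, take $g_s(x)=(s/\sqrt{2\pi})\int\psi(z)e^{-s^2(x-z)^2/2}dz$. Its error is at most $\eta_1s_0/s$. Young's inequality gives $\norm{g_s}_s^2\le s\norm\psi_{L_2}^2$, while $w_j(s)\le3/s$.

If $s>s_0$ and $s\ge2n$, the design is (G). The Gaussian correlation matrix of $\supp P_1$ has off-diagonal row sums at most $2\sum_{l\ge1}e^{-2l^2}<1/2$, so its eigenvalues exceed $1/2$. The minimum-norm interpolant $g_s$ of $x^j$ on $\supp P_1$ thus has $\norm{g_s}_s^2\le2n$, while $w_j(s)\le2/n$.

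This proves \eqref{oned}. Choose $\eta_1$ with $(1+\eta_1)^d-1\le\eta$. Tensor products give functions $g_{\s}$ with error at most $\eta$ and $w_\al(\s)\norm{g_{\s}}_{\s}^2\le C$. Their average $g=\lambda_\al^{-1}\int w_\al(\s)g_{\s}\,\nu(d\s)$ has error at most $\eta$, and \eqref{mix} gives $\norm g_\Hs^2\le C/\lambda_\al$.
\end{proof}

\begin{lemma}\label{l:diff}
For $0<h\le1$ and $g\in\Hs$, $\int(\Delta_h^\al g)^2dP\le C_\al\lambda_\al\norm g_\Hs^2$.
\end{lemma}

\begin{proof}
Write $\Delta_h^\al g(\x)=\langle g,k_{\x}\rangle_\Hs$. Then
\[
\langle k_{\z},k_{\x}\rangle_\Hs=\int\prod_r\psi_{\alpha_r,s_r}(z_r-x_r)\,\nu(d\s),\qquad\psi_{j,s}(x)=\Delta_h^j\Delta_{-h}^j\,e^{-s^2x^2/2}.
\]
For $s\le1$, a bound on the derivative of order $2j$ gives $|\psi_{j,s}|\le C_js^{2j}$, and $\mu$ has mass at most $2$. For $s>1$, we use that $\psi_{j,s}$ is a combination of translates of $e^{-s^2x^2/2}$ whose coefficients have absolute sum $4^j$. Each translate has $\mu$-integral at most $\sqrt{2\pi}/s+1/n$. In both cases $\int|\psi_{j,s}|\,d\mu\le C_jw_j(s)$.

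By \eqref{shift} and Schur's test, the operator on $L_2(P)$ with kernel $\langle k_{\z},k_{\x}\rangle_\Hs$ has norm at most $C_\al\lambda_\al$. That norm is the squared norm of $\Delta_h^\al:\Hs\to L_2(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) By Theorem \ref{t:df}, the first condition in \eqref{window} is equivalent to $\E\delta_N\to0$.

Assume \eqref{window} and fix $\eta>0$. The Bernstein polynomials
\begin{equation}\label{bern}
\sum_{\al\in\{0,\ldots,m\}^d}\ \prod_r\binom m{\alpha_r}\ \Delta_{1/m}^\al f(\mathbf0)\,\x^\al
\end{equation}
converge uniformly to $f$ as $m\to\infty$, and they contain only monomials with $\al\in\A(f)$. Fix one within $\eta$ of $f$, and apply Lemma \ref{l:approx} to its finitely many monomials. We obtain $g\in\Hs$ with $|f-g|\le2\eta$ on $\supp P$ and $t\norm g_\Hs^2\to0$. By \eqref{Q}, $\limsup\E Q_N\le4\eta^2$. As $\eta$ is arbitrary, Lemma \ref{l:general} gives $\Risk_N(\rho_N)\to0$.

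Conversely, assume $\Risk_N(\rho_N)\to0$. Then $\E\delta_N\to0$, so only the second condition remains. We claim that there are possibly random $g_N\in\Hs$ with
\begin{equation}\label{claim}
\E\int\min\{1,|f-g_N|\}\,dP\to0,\qquad t\,\E\norm{g_N}_\Hs^2\to0 .
\end{equation}
Under (G), take the minimizer in \eqref{Q}. Under (R), we use the leave-one-out identity \cite[Chapter 4]{wahba}: if $g^-$ is the fit with penalty $\rho$ to the first $N-1$ entries of a data vector $\z$, then
\begin{equation}\label{loo}
z_N-g^-(\x_N)=\frac{z_N-(\Sm\z)_N}{1-\Sm_{NN}} .
\end{equation}
Let $g_N=g^-$ for $\z=\f$. Removing a site lowers the minimum in \eqref{Q}, so $t\norm{g_N}_\Hs^2\le Q_N$. By exchangeability, the numerator in \eqref{loo} has second moment $\E B_N\to0$, and $\E\Sm_{NN}=\E\delta_N\to0$. Thus $(f-g_N)(\x_N)\to0$ in probability. Since $\x_N$ is independent of $g_N$ and $p\ge p_0$, \eqref{claim} follows.

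Fix $\al\in\A(f)$. By continuity, there are $h\in(0,1]$ and a closed cube $U$ of positive volume such that $U$ and $U+h\al$ lie in $D$ and $\Delta_h^\al f$ has no zero on $U$. Put $h_N=\lfloor nh\rfloor/n$ under (G) and $h_N=h$ under (R). For $\mathbf0\le\be\le\al$, translation by $h_N\be$ maps the restriction of $P$ to $U$ to a measure dominated by $P$. For large $N$, Lemma \ref{l:diff} therefore gives
\begin{align*}
0<c&\le\int_U\min\{1,|\Delta_{h_N}^\al f|\}\,dP\\
&\le2^{|\al|}\,\E\int\min\{1,|f-g_N|\}\,dP+C\Big(\frac{\lambda_\al}t\Big)^{1/2}\big(t\,\E\norm{g_N}_\Hs^2\big)^{1/2}.
\end{align*}
By \eqref{claim}, $\lambda_\al/t\to\infty$. This proves (i). It also proves the necessity of \eqref{criterion}, since eventually $\Df(\lambda_\al)\le\Df(t)=o(N)$.

(ii) We have $\xi_N>0$, and $\xi_N\to0$ by dominated convergence. The function $\Df$ is continuous, with limits $|\Gamma|\ge N$ at $0$ and $0$ at $\infty$. So $\rho_N$ exists once $\xi_N<1$, and it satisfies the first condition in \eqref{window}. For $\al\in\A^*$ and large $N$,
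\[
\max\Big\{1,\frac{\lambda_\al}t\Big\}\ge\frac{\Df(t)}{\Df(\lambda_\al)}=\xi_N^{1/2}M_{N,\al}\ge2^{-|\al|}\xi_N^{-1/2}\longrightarrow\infty .
\]
Hence \eqref{window} holds whenever $\A(f)\subset\A^*$. This proves (ii) and the sufficiency of \eqref{criterion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:data}]
Condition on the design. The sites are almost surely distinct, so $\R$ is positive definite and $\Sm_\rho$ is continuous on $[0,\infty]$. Let $\mathbf0\preceq\mathbf A\preceq\I$ and $\z\in\{\eps,\y\}$. The off-diagonal part of $\eps'\mathbf A\eps$ has variance at most $2\sigma^4N$, and $\f'\mathbf A\eps$ has variance at most $\sigma^2N\norm f_\infty^2$. Truncating $\varepsilon_i^2$ at $N^{1/4}$ gives
\[
\E\Big|\sum_i\mathbf A_{ii}(\varepsilon_i^2-\sigma^2)\Big|\le N^{3/4}+2N\,\E\big[\varepsilon_1^2\mathbf 1\{\varepsilon_1^2>N^{1/4}\}\big].
\]
Thus $\z'\mathbf A\z/N$ is within $\eta_N$ of its mean in $L_1$, where $\eta_N\to0$ does not depend on $\mathbf A$ or the design.

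For $l=1,2$, the function $\rho\mapsto\z'\Sm_\rho^l\z/N$ is nonincreasing, and its mean is continuous and bounded by $\sigma^2+\norm f_\infty^2$. Split $[0,\infty]$ into $J$ intervals on which the mean changes by at most $C/J$. By monotonicity, the expected maximal deviation from the mean is at most $(J+1)\eta_N+C/J$. This tends to zero for $J=\lceil\eta_N^{-1/2}\rceil$. Now
\[
NL_N=\y'\Sm^2\y-\y'\Sm\y+\eps'\Sm\eps+\f'(\I-\Sm)\f,
\]
and $\mathcal C_N$ is likewise a combination of such forms and $\norm\y_N^2$ with bounded coefficients. Computing the conditional means gives
\begin{equation}\label{ulln}
\begin{gathered}
\E\sup_\rho|L_N-B_N-V_N|\to0,\\
\E\sup_\rho\big|\mathcal C_N-\sigma^2-B_N-V_N-2\norm\f_N^2\delta_N\big|\to0 .
\end{gathered}
\end{equation}

(i) Let $\rho_N$ be a consistent deterministic sequence. From $\mathcal C_N(\hat\rho_N)\le\mathcal C_N(\rho_N)$ and \eqref{ulln},
\[
\E L_N(\hat\rho_N)\le\Risk_N(\rho_N)+2\norm f_\infty^2\,\E\delta_N(\rho_N)+o(1)\to0 .
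\]

(ii) Suppose that $L_N(\tilde\rho_N)\to0$ in probability. By \eqref{ulln} and \eqref{compare}, so do $Q_N(\tilde\rho_N)$ and $\delta_N(\tilde\rho_N)$. Choose $\zeta_N\to0$ so slowly that $N\zeta_N^2\to\infty$ and $\mathbb P\{\delta_N(\tilde\rho_N)>\zeta_N\}\to0$. Then choose deterministic $\rho_N$ with $\E\delta_N(\rho_N)=2\zeta_N$.

By eigenvalue interlacing, removing one site lowers $\tr\Sm_{\rho_N}$ by a number in $[0,1]$. The Efron--Stein inequality gives $\operatorname{Var}\delta_N(\rho_N)\le1/N$ under (R), and the variance is zero under (G). With probability tending to one we therefore have $\delta_N(\rho_N)>\delta_N(\tilde\rho_N)$. On this event $\rho_N<\tilde\rho_N$, and so $Q_N(\rho_N)\le Q_N(\tilde\rho_N)$. As $Q_N$ is bounded, $\E Q_N(\rho_N)\to0$. Lemma \ref{l:general} and Theorem \ref{t:main} now give \eqref{criterion}.

(iii) Add one independent observation, keeping $\nu_N$ and $\rho_N$. The weights \eqref{weights} are unchanged and $t$ changes by a factor of at most $2$, so \eqref{window} still holds and the enlarged problem has vanishing risk. By exchangeability, its fitted value at $\x_{N+1}$ is $f(\x_{N+1})+o_P(1)$, and the corresponding diagonal entry of $\Sm$ is $o_P(1)$. Identity \eqref{loo} gives $y_{N+1}-\hat f_{\rho_N}(\x_{N+1})=\varepsilon_{N+1}+o_P(1)$. Hence $(\hat f_{\rho_N}-f)(\x_{N+1})\to0$ in probability, and $p\ge p_0$ finishes the proof.
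\end{proof}

\begin{proof}[Proof of Theorem \ref{t:simple}]
Let $b_\al$ be the denominator in \eqref{gridform}. If $\be\ge\al$ coordinatewise, then $\lambda_\be\le\lambda_\al$. By \eqref{tail}, under either (G) or (R) and for large $N$,
\begin{equation}\label{cone}
\sum_{\be\in\Gamma,\ \be\ge\al}\min\{1,\lambda_\be/\lambda_\al\}\asymp b_\al/\lambda_\al .
\end{equation}

(i) At most $|\al|N/n=o(N)$ indices of $\Gamma$ are missing from \eqref{cone}. So $M_{N,\al}\to\infty$ if and only if $N\lambda_\al/b_\al\to\infty$. By \eqref{tail}, this is \eqref{gridform}.

(ii) Fix an integer $k\le\deg f$. Let $\Proj$ project onto the value vectors of the polynomials of total degree less than $k$, with $\Proj=\mathbf0$ if $k=0$. Let $\R_s$ be the correlation matrix of the Gaussian component of scale $s$. Taylor's theorem gives $\norm{(\I-\Proj)\z_\om}_2^2\le CN\min\{1,\norm\om_2^{2k}\}$, and hence
\begin{equation}\label{taylor}
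\tr\big((\I-\Proj)\R_s(\I-\Proj)\big)\le CN\min\{1,s\}^{2k}.
\end{equation}

We first prove sufficiency. Take $t=(a_kb_k/N)^{1/2}$. By \eqref{trace}, \eqref{taylor}, and \eqref{radial}, $\delta_N\le C(1+b_k/t)/N\to0$ on any design. Also $t/a_l\le t/a_k\to0$ for $l\le k$. Lemma \ref{l:approx} with $n=\infty$ gives approximation on all of $D$, and in that case $\lambda_\al\asymp a_{|\al|}$. By \eqref{Q} and \eqref{compare},
\[
\limsup_N\ \inf_{\rho>0}\Risk_N(\rho)\le\inf_{\deg q\le k}\norm{f-q}_\infty^2 .
\]
Taking $k=\deg f$, or letting $k\to\infty$ if $f$ is not a polynomial, proves consistency.

We next prove necessity under (R). If $\al\in\A(f)$ and $\be\le\al$, then $\be\in\A(f)$. So $\A(f)$ contains some $\al$ with $|\al|=k$; otherwise \eqref{bern} would make $f$ a polynomial of degree less than $k$. For this $\al$, \eqref{cone} gives $M_{N,\al}\le CNa_k/b_k$, and Theorem \ref{t:main} applies.

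Finally, let the designs be quasi-uniform. Suppose that $\Risk_N(\rho_N)\to0$, but $Na_k\le C_1b_k$ along a subsequence. Separation of the sites and a packing argument give
\begin{equation}\label{rows}
\max_i\sum_j(\R_s)_{ij}\le C(1+N/s^d).
\end{equation}
Let $F=\{s:(1+s)^d>N/(2C_1)\}$. Its complement contributes at most $Na_k/(2C_1)\le b_k/2$ to $b_k$, so $\nu(F)\ge b_k/2$. Consider
\[
g(\x)=\nu(F)^{-1}\int_Fe^{-s^2\norm{\x-\x_i}_2^2/2}\,\nu(ds).
\]
We have $g(\x_i)=1$, and $\norm g_\Hs^2\le2/b_k$ by \eqref{mix}. For large $N$, \eqref{rows} gives $\sum_jg(\x_j)^2\le\sum_jg(\x_j)\le C$. By \eqref{lev}, $\delta_N\ge(C+2\rho_N/b_k)^{-1}$, which forces $b_k=o(\rho_N)$.

Using \eqref{taylor} for $s\le1$ and \eqref{rows} for $s>1$, we get
\[
\norm{(\I-\Proj)\R(\I-\Proj)}_{\rm op}\le C(Na_k+b_k)=o(\rho_N).
\]
Since $\Sm^2\preceq\R/\rho_N$, it follows that $\norm{(\I-\Proj)\Sm}_{\rm op}\to0$. Therefore $\norm{(\I-\Proj)\f}_N\le B_N^{1/2}+o(1)\to0$. Along a further subsequence, the empirical distributions of the sites converge weakly, and by quasi-uniformity the limit has support $D$. The empirical Gram matrix of $f$ and the monomials of degree less than $k$ then has a nonsingular limit, because these continuous functions are linearly independent. This contradicts $\norm{(\I-\Proj)\f}_N\to0$.
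\end{proof}

\subsection*{Proofs in Section \ref{sec:examples}}

\begin{proof}[Proof of Theorem \ref{t:examples}]
Here constants may depend on the kernel family, but not on $\theta$. We may thus treat $\theta\ge1$ and $\theta\le1$ separately. Write $\Phi(u)=\E e^{-W^2u^2/2}$, so that $\nu$ is the law of $s=\theta W$. Let $\chi_m$ have the chi distribution with $m>0$ degrees of freedom. Up to a fixed rescaling, $W=1$ for the Gaussian kernel, $W=1/\chi_{2\tau}$ for the Mat\'ern kernel of smoothness $\tau$, and $W=\chi_\gamma$ in (iv). The exponential kernel has $W=1/\chi_1$.

(iii) and (iv). We apply Theorem \ref{t:simple}(ii). Each of these variables satisfies $\mathbb P(W>x)\le C\,\mathbb P(x<W\le2x)$ for $x\ge1$. For $\theta\le1$, a fixed fraction of $b_k$ therefore comes from $s\le2$, and $a_k\asymp b_k$. For $\theta\ge1$ we have $b_k\asymp1$. If $\E W^{-d}<\infty$, as in (iii), then $a_k\asymp\theta^{-d}$. In (iv), the density of $W$ is of order $x^{\gamma-1}$ on $(0,1]$, so
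\[
a_k\asymp\theta^{-\gamma}+\theta^{-d}\int_{1/\theta}^1x^{\gamma-d-1}dx+\theta^{-d}.
\]
These estimates give the stated conditions.

(v) For $\theta\ge1$, again $a_k/b_k\asymp\theta^{-d}$. For $\theta\le1$, put $\ell=1+\log(1/\theta)$. The variable $\log s$ has density $(\ell+v)^{-2}$ on $v\ge1-\ell$. Hence $a_0\asymp b_0=1$. For $k\ge1$, the integrand of $a_k$ decays exponentially in $|v|$, so $a_k\asymp\ell^{-2}$. On the other hand, $b_k\asymp\nu(s>1)=\ell^{-1}$. Apply Theorem \ref{t:simple}(ii).

(i) The ratio in \eqref{gridform} factors over the coordinates. By the estimates for (iii) with $d=1$, its $r$th factor is of order $1+n/(1+\theta_{N,r})$. The product diverges exactly when $n/\min_r\theta_{N,r}\to\infty$.

(ii) Here $n=\infty$ and $\lambda_\be=\prod_r\ell_{\beta_r}$, where $\ell_j=\E w_j(\theta/\chi_1)$. For $\theta\ge1$ and fixed $j$, the estimates for (iii) give $\ell_j\asymp1/\theta$. Thus $\lambda_\al\asymp\lambda_{\mathbf0}=\max_\be\lambda_\be\asymp\theta^{-d}$. Since $\sum_\be\lambda_\be\asymp1$ by \eqref{tail}, we get $M_{N,\al}\asymp N/\theta^d$.

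Let $\theta\le1$. Clearly $\ell_0\asymp1$. We claim that $\ell_j\asymp\theta/j^2$ uniformly in $j\ge1$. The density of $\theta/\chi_1$ is $\sqrt{2/\pi}\,\theta s^{-2}e^{-\theta^2/(2s^2)}$. It is at most $\theta s^{-2}$, and at least $c\theta s^{-2}$ for $s\ge1$. Integration over $[j,2j]$, where $T_j\ge e^{-1}$, gives the lower bound. For the upper bound, $\ell_1\le\theta\int_0^\infty(1+s^2)^{-1}ds$. For $j\ge2$, Bernoulli's inequality gives $T_j(s)\le(1+j^2/(2s^2))^{-2}$, so
\[
\ell_j\le\theta\int_0^\infty s^{-3}\min\{1,4s^4/j^4\}\,ds\le C\theta/j^2 .
\]

If $\al$ has $k$ nonzero entries, then $\lambda_\al\asymp\theta^k$. Grouping the indices $\be$ by their number $l$ of nonzero entries, as in \cite[Lemma 4]{mu}, we find
\[
\Df(\lambda_\al)\asymp1+\sum_{l=1}^d\ \sum_{j_1,\ldots,j_l\ge1}\min\Big\{1,\frac{\theta^{\,l-k}}{(j_1\cdots j_l)^2}\Big\}.
\]
The groups with $l\ge k$ are bounded, so $M_{N,\al}\asymp N$ if $k\le1$. If $k\ge2$, the group $l=1$ is of order $\theta^{-(k-1)/2}$. For $2\le l<k$, use $\min\{1,u\}\le u^v$ with $v=(k-1)/(2k-4)\in(1/2,1]$. This bounds the group by $C\theta^{-(k-l)v}\le C\theta^{-(k-1)/2}$. Hence $M_{N,\al}\asymp N\theta^{(k-1)/2}$ for $k\ge2$. The most restrictive case in \eqref{criterion} is $k=k_f$, which proves (ii).
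\end{proof}

\end{document}
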